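\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\Tg}{{\bf T}}
\newcommand{\Rc}{\mathcal R}
\newcommand{\tr}{{}^t}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title{\bf Sharp regularity of the minimum time for driftless systems\\ under second order controllability conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a driftless system with $C^1$ vector fields and a target bounded by a $C^2$ hypersurface, we study how much regularity of the minimum time function $T$ follows from Soravia's second order condition. This condition asks that a certain symmetric matrix have a negative eigenvalue wherever all the fields are tangent to the target, and its known consequence is the $1/2$-H\"older continuity of $T$. We show that $T^2$ is in fact locally Lipschitz where it is finite, provided the control set is a ball or any compact convex neighborhood of the origin with $C^1$ boundary. If the fields are $C^{1,1}$, then $T^4$ is also locally semiconcave. Both powers are optimal at every tangency point. At such points we find the exact order of blow-up of $\nabla T$ and, for the ball, the limiting Lipschitz constant of $T^2$. Two lower bounds delimit the improvement. For every compact convex control set whose boundary is not $C^1$, there is an example in which the exponent $1/2$ is optimal even away from the target. For every order $k\geq3$, there is a polynomial example in which the classical exponent $1/k$ is optimal away from the target.
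\end{abstract}

\section{Introduction}

Our object is the control system
\begin{equation}\label{sys}
\dot x_t=\sigma(x_t)a_t,\qquad x_0\in\R^n,
\end{equation}
with $\sigma\in C^1(\R^n;\R^{n\times m})$. Controls are measurable, with values in a compact convex set $A\subset\R^m$ that has the origin in its interior. The main case is the symmetric system in which $A$ is the Euclidean unit ball. We assume that trajectories starting in a bounded set stay in a bounded set over bounded time intervals. This is true, for instance, if $\sigma$ grows at most linearly.

The target is $\Tg=\{u\leq0\}$, where $u\in C^2(\R^n)$ and $\nabla u\neq0$ on $M=\{u=0\}$. We write $T(x)$ for the minimum time needed to reach $\Tg$ from $x$ and $d(x)$ for the Euclidean distance from $\Tg$, and we put $\Rc=\{T<+\infty\}$, $\Omega=\Rc\setminus\Tg$. Let
$$h(x)=\tr\sigma(x)\nabla u(x),\qquad E=\{x\in M:h(x)=0\}.$$
Thus $E$ is the set of \emph{characteristic points}, where all the vector fields are tangent to $M$ and the first order condition of Petrov fails. To deal with these points, Soravia \cite{so1} introduced the matrices
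$$S=\tr\sigma\,\tr(Dh),\qquad
K=\begin{pmatrix}S^*&\tr S\\ S&S^*\end{pmatrix},$$
where $S^*$ is the symmetric part of $S$, and the condition
\begin{equation}\label{C}\tag{C}
K(x)\text{ has a negative eigenvalue at every }x\in E.
\end{equation}
It covers both a transversal Lie bracket and a favorable curvature of the target. He showed that under \eqref{C} one switch is enough to reach $\Tg$ from nearby points, and deduced that $T$ is locally $1/2$-H\"older continuous. We ask how far this last conclusion can be improved.

At a characteristic point the exponent $1/2$ is optimal. The usual argument carries this exponent backwards along trajectories to all of $\Rc$. It loses information, because under \eqref{C} optimal trajectories stay away from the characteristic points. Suppose that $\partial A$ is of class $C^1$. We prove that the end point $y$ of an optimal trajectory from $x$ satisfies, locally uniformly,
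\begin{equation}\label{angle}
|h(y)|\geq c\,T(x).
\end{equation}
It follows that \eqref{C} is equivalent to the local Lipschitz continuity of $T^2$. If $\sigma\in C^{1,1}_{loc}$, it also makes $T^4$ locally semiconcave (Theorem \ref{main}). In particular, off the target $T$ is as regular as under Petrov's condition. No rank condition on the Lie algebra is needed.

We then show that these statements are optimal at \emph{every} characteristic point $\bar x$ (Theorem \ref{char}). The powers $2$ and $4$ cannot be lowered. Near $\bar x$ the size of $\nabla T$ is comparable to $(|h|+\sqrt u)^{-1}$, so $\nabla T$ is in weak $L^{r+2}$, where $r$ is the rank of $S(\bar x)$. If $A$ is the unit ball, the Lipschitz constant of $T^2$ on small balls around $\bar x$ tends to $|\nabla u(\bar x)|/\Lambda(\bar x)$. Here $-\Lambda$ is the least eigenvalue of an integral operator, whose quadratic form reduces to a multiple of that of $K$ on controls with one switch at mid-time.

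Finally we prove two lower bounds. If $\partial A$ is not $C^1$, there are data satisfying \eqref{C} for which $T$ is no better than $1/2$-H\"older in $\Omega$ (Theorem \ref{corner}). So the control sets that allow the improvement are exactly the smooth ones. For every $k\geq3$, there is a system satisfying H\"ormander's condition of step $k$ for which the minimum time to a Euclidean ball is no better than $1/k$-H\"older in $\Omega$ (Theorem \ref{high}). So among the orders $k\geq2$, a general gain away from the target occurs only for $k=2$.

The regularity of $T$ has a long history, for which we refer to \cite{bcd}. Semiconcavity under Petrov's condition is due to Cannarsa and Sinestrari \cite{cs}. For smoother data, the equivalence between second order conditions and the estimate $T\leq Cd^{1/2}$ is in Soravia \cite{so2} and in Bardi, Feleqi and Soravia \cite{bfs}. The regularity in $\Rc$ obtained there is H\"older continuity with the boundary exponent. Conditions of higher order are studied in \cite{bfs,so3}.

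The closest results on interior regularity concern smooth bracket generating fields. Agrachev and Lee \cite{al} used the Goh condition to show that the squared sub-Riemannian distance of a distribution of step two is locally Lipschitz. This gives the Lipschitz continuity of $T^2$ for such distributions. Albano, Cannarsa and Scarinci \cite{acs} proved, for the exit time from a smooth bounded domain, that local Lipschitz continuity in the domain, local semiconcavity, and the absence of optimal trajectories ending in $E$ are equivalent. They verified these properties under a symplectic assumption on the fields, and gave a counterexample of step three. Low dimensions are treated in \cite{abc}, and the distance from a surface near its characteristic points in the Heisenberg group in \cite{af,ri}. In contrast with the assumptions of \cite{al,acs}, condition \eqref{C} involves only the normal direction at points of $E$, and it can hold when all brackets vanish. Its link with the end points of optimal trajectories, in the quantitative form \eqref{angle}, is the main new step here.

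Throughout, $\tr B$ is the transpose of a matrix $B$, and $\|\cdot\|_q$ is the norm of $L^q(0,1;\R^m)$. A modulus is a nondecreasing nonnegative function with limit $0$ at $0^+$. A function $f$ is semiconcave on a convex set if $f-C|x|^2$ is concave there for some $C$. The letters $c,C$ denote positive constants that may change from line to line.

\section{Preliminaries}

This section collects three estimates that hold for any control set $A$ as above.

\subsection{Estimates of trajectories}

Let $N(v)=\inf\{\lambda>0:v\in\lambda A\}$ be the gauge of $A$. Fix $\kappa\geq1$ with $|v|/\kappa\leq N(v)\leq\kappa|v|$, taking $\kappa=1$ for the unit ball. We call $A$ \emph{smooth} if $N$ is differentiable outside the origin. By convexity $N$ is then $C^1$ there, and this amounts to $\partial A$ being $C^1$. The function
$$H(x)=\max_{a\in A}\{-h(x)\cdot a\}$$
is locally Lipschitz, and $|h|/\kappa\leq H\leq\kappa|h|$.

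Since $A$ is compact and convex, trajectories on a bounded interval with initial points in a compact set form a compact family. Hence $T$ is lower semicontinuous, and an optimal trajectory starts from each point of $\Omega$. It ends on $M$, and each of its final arcs is optimal.

For $v\in L^2(0,1;\R^m)$, let $X(x,v)$ be the value at time $1$ of the solution of $\dot x_s=\sigma(x_s)v_s$, $x_0=x$. As there is no drift, a change of time gives
\begin{equation}\label{length}
u(X(x,v))\leq0\quad\Longrightarrow\quad T(x)\leq\ell(v):=\int_0^1N(v_s)\,ds .
\end{equation}
We define
$$Q_y(v)=\int_0^1\!\!\int_0^sS(y)v_s\cdot v_\tau\,d\tau\,ds,\qquad
\Lambda(y)=\sup_{\|v\|_2\leq1}\{-Q_y(v)\}.$$
The function $\Lambda$ is continuous and nonnegative.

\begin{lemma}\label{expansion}
Given a compact set $U$ and $L>0$, there is a modulus $\omega$ with the following property. If $y\in U$, $0<t\leq1$, $|x-y|\leq Lt$ and $\|v\|_1\leq Lt$, then
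\begin{align}
\Big|h(X(x,v))-h(x)-\tr S(y)\int_0^1v\Big|&\leq t\,\omega(t),\label{exph}\\
\Big|u(X(x,v))-u(x)-h(x)\cdot\int_0^1v-Q_y(v)\Big|&\leq t^2\omega(t).\label{expu}
\end{align}
\end{lemma}

\begin{proof}
Along the trajectory we have $\frac d{ds}u(x_s)=h(x_s)\cdot v_s$ and $\frac d{ds}h(x_s)=\tr S(x_s)v_s$. Integrate the second identity, insert it in the first, and integrate again. Since $|x_s-y|\leq Ct$ and $S$ is uniformly continuous on compact sets, replacing $S(x_s)$ by $S(y)$ produces the stated errors.
\end{proof}

We also record that, if a trajectory of \eqref{sys} arrives at $y\in M\cap U$ at time $t\leq1$, then
\begin{equation}\label{stop}
u(x_{t-\theta})\leq\int_{t-\theta}^tH(x_s)\,ds\leq H(y)\theta+C_0\theta^2,\qquad 0\leq\theta\leq t,
\end{equation}
where $C_0$ depends only on the data and on the compact set $U$.

\subsection{The second order condition}

The next lemma restates in terms of $\Lambda$ the arguments of \cite{so1,so2,bfs}. We include the proof because we need the constants, and because our data are less regular.

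\begin{lemma}\label{boundary}
Let $\bar x\in E$ and $\nu=\nabla u(\bar x)/|\nabla u(\bar x)|$.

\noindent(i) We have $\Lambda(\bar x)\geq-\lambda_{\min}(K(\bar x))/4$. Moreover $\Lambda(\bar x)>0$ if and only if $K(\bar x)$ has a negative eigenvalue.

\noindent(ii) If $0<\lambda<\Lambda(\bar x)$, then $T^2\leq\kappa^2u^+/\lambda$ in a neighborhood of $\bar x$.

\noindent(iii) If $T(\bar x+\delta\nu)=O(\sqrt\delta)$ as $\delta\to0^+$, then
$$\kappa^2\Lambda(\bar x)\,T(\bar x+\delta\nu)^2\geq|\nabla u(\bar x)|\,\delta-o(\delta).$$
\end{lemma}

\begin{proof}
(i) We omit $\bar x$. Let $v=a_2$ on $(0,1/2)$ and $v=a_1$ on $(1/2,1)$. Then $2\|v\|_2^2=|a_1|^2+|a_2|^2$ and
$$8Q(v)=K\binom{a_1}{a_2}\cdot\binom{a_1}{a_2}
=S^*(a_1+a_2)\cdot(a_1+a_2)+2(S-S^*)a_1\cdot a_2 .$$
This gives the inequality. Suppose that $K\geq0$. Taking $a_1=-a_2+\varepsilon w$ and letting $\varepsilon\to0^\pm$, we get $S=S^*$, and then $S\geq0$. In this case $Q(v)=\frac12S\int v\cdot\int v\geq0$ for all $v\in L^2$, so $\Lambda=0$.

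(ii) Choose $\lambda'>\lambda$ and $b$ with $\|b\|_2=1$ such that $Q_x(b)\leq-\lambda'$ for $x$ near $\bar x$. Let $u(x)>0$ and $t=\sqrt{u(x)/\lambda}$. Change the sign of $b$, if necessary, so that $h(x)\cdot\int b\leq0$. By \eqref{expu} with $y=x$,
$$u(X(x,tb))\leq u(x)-(\lambda'-\omega(t))t^2\leq0$$
when $x$ is close to $\bar x$. Then \eqref{length} gives $T(x)\leq\kappa t$.

(iii) Let $x=\bar x+\delta\nu$ and $t=T(x)$. An optimal control, rescaled to $[0,1]$, has $L^2$ norm at most $\kappa t$. By \eqref{expu} with $y=x$,
$$0\geq u(x)-\kappa|h(x)|t-\kappa^2\Lambda(x)t^2-t^2\omega(t).$$
It remains to use $u(x)=|\nabla u(\bar x)|\delta+o(\delta)$, $h(x)=O(\delta)$ and $t^2=O(\delta)$.
\end{proof}

Near a point of $M\setminus E$, a constant control gives $T\leq Cu^+$. Thus \eqref{C} implies that $T^2\leq Cu^+$ near every point of $M$.

\subsection{Trajectories with a transversal end point}

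The following one-sided estimate is of a classical kind, see \cite{cs}. What matters to us is its dependence on $H(y)$.

\begin{lemma}\label{support}
Let $x\in\Omega$, and let $a$ be an optimal control for $x$ whose end point $y$ satisfies $H(y)>0$. Let $\Phi$ be the flow of \eqref{sys} with control $a$ from time $0$ to time $T(x)$, and let $p=\nabla(u\circ\Phi)(x)$. Then, as $\xi\to0$,
\begin{equation}\label{first}
T(x+\xi)\leq T(x)+\frac{p\cdot\xi}{H(y)}+o(|\xi|).
\end{equation}
If $\sigma\in C^{1,1}_{loc}$, then for all sufficiently small $\xi$
\begin{equation}\label{second}
T(x+\xi)\leq T(x)+\frac{p\cdot\xi}{H(y)}+\frac{C|\xi|^2}{H(y)^3}.
\end{equation}
In both cases $|p-\nabla u(y)|\leq CT(x)$. The constants $C$ depend only on the data and on upper bounds for $|x|$ and $T(x)$.
\end{lemma}

\begin{proof}
Write $t=T(x)$ and $H=H(y)$. The map $\Phi$ is $C^1$ and $|D\Phi(x)-I|\leq Ct$, which gives the bound on $p$. Extend $a$ after time $t$ by a constant $a^*\in A$ with $-h(y)\cdot a^*=H$. Let $z_s$ be the trajectory from $x+\xi$ with this control. Then $u(z_t)=p\cdot\xi+e(\xi)$, where $e(\xi)=o(|\xi|)$, and $|e(\xi)|\leq C|\xi|^2$ if $\sigma\in C^{1,1}_{loc}$.

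Let $|\theta|\leq\min\{t,1\}$. For $s$ between $t$ and $t+\theta$ we have $|h(z_s)-h(y)|\leq C(|\xi|+|\theta|)$. Also $-h(y)\cdot a_s\leq H$ for $s<t$, with equality for $s>t$. Therefore, for either sign of $\theta$,
$$u(z_{t+\theta})\leq p\cdot\xi+e(\xi)-H\theta+C_1(|\xi|^2+\theta^2).$$
Choose
$$\theta=\frac{p\cdot\xi+g}H,\qquad g=|e(\xi)|+C_1|\xi|^2\Big(1+\frac{(|p|+1)^2}{H^2}\Big).$$
For small $\xi$ we have $g\leq|\xi|$, so $|\theta|\leq(|p|+1)|\xi|/H$ and $u(z_{t+\theta})\leq0$. Hence $T(x+\xi)\leq t+\theta$. Since $H$ and $|p|$ are bounded above, both estimates follow.
\end{proof}

\section{Regularity of the minimum time}

We now prove \eqref{angle}. The idea is to stop an optimal trajectory a little early and to spend the time saved on a perturbation $\alpha b$ of the whole control, where $Q(b)<0$. To second order, the final value of $u$ is a strictly concave function of $\alpha$. By optimality this value is positive on an interval around $\alpha=0$, so it cannot be too small at $\alpha=0$. For the ball, this is the device of following a direction of negative curvature up to a sphere, familiar from trust region methods \cite{ms}.

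\begin{prop}\label{key}
Let $A$ be smooth, and let $\bar x\in E$ satisfy $\Lambda(\bar x)>0$. There are $c,t_0>0$ and a neighborhood $U$ of $\bar x$ such that every optimal trajectory of duration $t\in(0,t_0]$ with end point $y\in U$ satisfies
$$H(y)\geq ct.$$
If $A$ is the unit ball, $c$ can be any number in $(0,2\Lambda(\bar x))$, with $U$ and $t_0$ depending on $c$.
\end{prop}

\begin{proof}
1. Fix $0<\lambda<\Lambda(\bar x)$. Choose a bounded function $b$ with $\|b\|_2=1$ and a compact neighborhood $U$ of $\bar x$ such that $Q_y(b)\leq-\lambda$ for $y\in U$.

Let $x_\cdot$ be an optimal trajectory from $x$ to $y\in U$, with control $a$ and duration $t\leq1$. By \eqref{length}, $N(a_s)=1$ almost everywhere. For $\varepsilon\in(0,1/2]$ put
$$v_s=(1-\varepsilon)\,a_{(1-\varepsilon)ts},\qquad s\in[0,1].$$
Then $N(v_s)=1-\varepsilon$ and $X(x,tv)=x_{(1-\varepsilon)t}$. Consider the quadratic polynomial
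$$G(\alpha)=\frac{u(x)}{t^2}+\frac{h(x)}t\cdot\int_0^1(v+\alpha b)+Q_y(v+\alpha b),$$
whose leading coefficient is at most $-\lambda$. By Lemma \ref{expansion},
\begin{equation}\label{G}
\big|G(\alpha)-t^{-2}u\big(X(x,t(v+\alpha b))\big)\big|\leq\omega(t),\qquad|\alpha|\leq2,
\end{equation}
with $\omega$ independent of $\varepsilon$ and of the trajectory. In particular \eqref{stop} gives
\begin{equation}\label{G0}
G(0)\leq\varepsilon H(y)/t+C_0\varepsilon^2+\omega(t).
\end{equation}

Suppose that $\alpha_1,\alpha_2\in(0,2]$ satisfy
\begin{equation}\label{interval}
\ell(v+\alpha b)<1\quad\text{for }-\alpha_1<\alpha<\alpha_2.
\end{equation}
For these $\alpha$ the point $X(x,t(v+\alpha b))$ is outside the target, because of \eqref{length} and $T(x)=t$. By \eqref{G} and continuity, $G\geq-\omega(t)$ at $-\alpha_1$ and at $\alpha_2$. The function $G(\alpha)+\lambda(\alpha+\alpha_1)(\alpha-\alpha_2)$ is concave and agrees with $G$ at these two points. Hence $G(0)\geq\lambda\alpha_1\alpha_2-\omega(t)$. Together with \eqref{G0}, this yields
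\begin{equation}\label{chord}
\frac{H(y)}t\geq\frac{\lambda\alpha_1\alpha_2}\varepsilon-C_0\varepsilon-\frac{2\omega(t)}\varepsilon.
\end{equation}

2. Let $A$ be the unit ball. Take for $-\alpha_1,\alpha_2$ the roots of $\|v+\alpha b\|_2^2=1$. They lie in $[-2,2]$, and \eqref{interval} holds since $\ell\leq\|\cdot\|_2$. Moreover $\alpha_1\alpha_2=1-\|v\|_2^2=2\varepsilon-\varepsilon^2$. Thus
$$H(y)/t\geq2\lambda-(\lambda+C_0)\varepsilon-2\omega(t)/\varepsilon .$$
Given $c<2\Lambda(\bar x)$, we choose $\lambda>c/2$, then $\varepsilon$ small, and then $t_0$ small.

3. Let $A$ be any smooth set. Since $N$ is Lipschitz, and $C^1$ outside the origin, there is a modulus $\omega_A$ such that
$$N(w+z)\leq N(w)+\nabla N(w)\cdot z+|z|\,\omega_A(|z|)\qquad\text{if }\tfrac12\leq N(w)\leq1.$$
Step 1 applies equally to $b$ and $-b$, so we may assume that $\int_0^1\nabla N(v_s)\cdot b_s\,ds\leq0$. Using $\|b\|_1\leq1$, we obtain
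\begin{align*}
\ell(v+\alpha b)&\leq1-\varepsilon+\alpha\,\omega_A(\alpha\|b\|_\infty)&&\text{for }\alpha\geq0,\\
\ell(v+\alpha b)&\leq1-\varepsilon+\kappa|\alpha|&&\text{for }\alpha\leq0.
\end{align*}
Let $R=\kappa(C_0+2)/\lambda$. Fix $\varepsilon$ so small that $R\varepsilon\leq2$ and $R\,\omega_A(R\varepsilon\|b\|_\infty)<1$. This choice does not depend on the trajectory. Now \eqref{interval} holds with $\alpha_1=\varepsilon/\kappa$ and $\alpha_2=R\varepsilon$, and \eqref{chord} becomes
$$H(y)/t\geq2\varepsilon-2\omega(t)/\varepsilon.$$
The right hand side is at least $\varepsilon$ for small $t$.
\end{proof}

This leads to our first main result.

\begin{theorem}\label{main}
Let $\sigma\in C^1$ and $u\in C^2$ be as in the introduction, and let $A$ be smooth. The following are equivalent:

\noindent(a) condition \eqref{C} holds;

\noindent(b) each point of $M$ has a neighborhood in which $T\leq Cd^{1/2}$;

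\noindent(c) $\Rc$ is open and $T^2$ is locally Lipschitz continuous in $\Rc$.

\noindent In this case no optimal trajectory from a point of $\Omega$ ends in $E$, and $T$ is locally Lipschitz continuous in $\Omega$. If in addition $\sigma\in C^{1,1}_{loc}$, then $T^4$ is locally semiconcave in $\Rc$ and $T$ is locally semiconcave in $\Omega$.
\end{theorem}

\begin{rem}\label{dini}
We will use two elementary facts about a continuous function $f$ on an open ball. First, if $\limsup_{\xi\to0}(f(x+\xi)-f(x))/|\xi|\leq L$ at every $x$, then $f$ is $L$-Lipschitz. This is the monotonicity criterion for Dini derivatives, applied on segments.

Second, suppose that for every $x$ there is $q$ such that $f(x+\xi)\leq f(x)+q\cdot\xi+C|\xi|^2$ for small $\xi$. Then $f-C|x|^2$ is concave. Otherwise, on some segment and for some $\varepsilon>0$, the function $f-(C+\varepsilon)|x|^2$ minus an affine function would have an interior minimum, and this contradicts the assumption at that point. In neither fact does the admissible size of $\xi$ have to be uniform in $x$.
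\end{rem}

\begin{proof}[Proof of Theorem \ref{main}]
Clearly (c) implies (b), and (b) implies (a) by Lemma \ref{boundary}(iii) and (i).

Assume (a). Applying Proposition \ref{key} to final arcs, we see that $H(y)>0$ at the end point of every optimal trajectory from $\Omega$. By \eqref{first}, $T$ is upper semicontinuous at the points of $\Omega$. It is upper semicontinuous at the points of $\Tg$ because $T^2\leq Cu^+$ near each point of $M$. Hence $\Rc$ is open and $T$ is continuous in $\Rc$.

Let $B$ be an open ball with closure in $\Rc$. Then $T$ is bounded on $B$, and the optimal trajectories from $B\cap\Omega$ end in a compact subset of $M$. Cover this set by finitely many neighborhoods, each of which is either given by Proposition \ref{key} or has $H$ bounded below by a positive constant. Using final arcs again, we get $H(y)\geq c\min\{T(x),t_0\}$. Since $T$ is bounded on $B$, after decreasing $c$ we have
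\begin{equation}\label{HT}
H(y)\geq c\,T(x)\qquad\text{for }x\in B\cap\Omega .
\end{equation}

At a point $x\in B\cap\Omega$, \eqref{first} and \eqref{HT} give
\begin{equation}\label{slope}
\limsup_{\xi\to0}\frac{T(x+\xi)^2-T(x)^2}{|\xi|}\leq\frac{2T(x)|p|}{H(y)}\leq C.
\end{equation}
The same upper limit is bounded uniformly on $B\cap M$, since $T^2\leq Cu^+$ near $\overline B\cap M$. It vanishes in the interior of $\Tg$. By Remark \ref{dini}, $T^2$ is Lipschitz in $B$. This proves (c). Since $T>0$ in $\Omega$, it also shows that $T$ is locally Lipschitz there.

Now let $\sigma\in C^{1,1}_{loc}$. The semiconcavity of $T$ in $\Omega$ follows from \eqref{second}, \eqref{HT} and Remark \ref{dini}. Next, for $t>0$ and small $\theta$ we have $(t+\theta)^4\leq t^4+4t^3\theta+7t^2\theta^2$. Thus, for $x\in B\cap\Omega$ and small $\xi$, \eqref{second} gives
$$T(x+\xi)^4\leq T(x)^4+\frac{4T(x)^3}{H(y)}\,p\cdot\xi
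+C\Big(\frac{T(x)^3}{H(y)^3}+\frac{T(x)^2}{H(y)^2}\Big)|\xi|^2 .$$
The last coefficient is bounded by \eqref{HT}. For $x\in B\cap\Tg$ we have $T(x+\xi)^4\leq C|\xi|^2$, because $T^2$ is Lipschitz. By Remark \ref{dini}, $T^4$ is semiconcave in $B$.
\end{proof}

\section{Analysis of $T$ at characteristic points}

The lower bounds of this section concern every system covered by Theorem \ref{main} that has a characteristic point. We write $|Z|$ for the Lebesgue measure of a set $Z$.

\begin{theorem}\label{char}
Let $A$ be smooth, assume \eqref{C}, and let $\bar x\in E$. Let $r\geq1$ be the rank of $S(\bar x)$.

\noindent(i) In no neighborhood of $\bar x$ is $T^q$ Lipschitz for $0<q<2$, or semiconcave for $0<q<4$.

\noindent(ii) If $A$ is the unit ball, then
$$\lim_{\delta\to0^+}\operatorname{Lip}\big(T^2;B_\delta(\bar x)\big)=\frac{|\nabla u(\bar x)|}{\Lambda(\bar x)}\leq\frac{4|\nabla u(\bar x)|}{|\lambda_{\min}(K(\bar x))|}.$$

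\noindent(iii) There is a ball $B$ centered at $\bar x$ such that
\begin{equation}\label{grad}
\frac c{|h(x)|+\sqrt{u(x)}}\leq|\nabla T(x)|\leq\frac C{|h(x)|+\sqrt{u(x)}}
\end{equation}
at every point of $B\cap\Omega$ where $T$ is differentiable. Moreover
$$|\{x\in B:|\nabla T(x)|>L\}|\leq CL^{-(r+2)}\qquad\text{for all }L>0,$$
and $T\in W^{1,q}(B)$ for $1\leq q<r+2$. If $r=m$, then $\nabla T$ is not in $L^{r+2}$ on any neighborhood of $\bar x$.

\noindent(iv) Arbitrarily close to $\bar x$ there are points of $\Omega$ from which start two optimal trajectories with different end points. If $A$ is the unit ball and $\sigma\in C^{1,1}_{loc}$, then $T$ is not differentiable at these points.
\end{theorem}

\begin{proof}
(i) By Lemma \ref{boundary}, $T(\bar x+\delta\nu)\geq c\sqrt\delta$ for small $\delta>0$, whereas $T(\bar x)=T(\bar x-\delta\nu)=0$. Lipschitz continuity of $T^q$ would give $\delta^{q/2}\leq C\delta$, and semiconcavity would give $\delta^{q/2}\leq C\delta^2$.

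(ii) Let $0<\lambda<\Lambda(\bar x)$. As $x\to\bar x$ in $\Omega$, we have $T(x)\to0$, $y\to\bar x$ and $p\to\nabla u(\bar x)$. Proposition \ref{key} gives $H(y)\geq2\lambda T(x)$ for $x$ close to $\bar x$, so the upper limit in \eqref{slope} is at most $|p|/\lambda$. At points $x\in M$ close to $\bar x$ it is at most $|\nabla u(x)|/\lambda$, by Lemma \ref{boundary}(ii). By Remark \ref{dini}, the limit of the Lipschitz constants is at most $|\nabla u(\bar x)|/\lambda$. Now let $\lambda\to\Lambda(\bar x)$. The reverse inequality is Lemma \ref{boundary}(iii), and the comparison with $K$ is Lemma \ref{boundary}(i).

(iii) Put $\rho=|h|+\sqrt u$. Let $x\in\Omega$ be close to $\bar x$, and let $y$ be the end point of any optimal trajectory from $x$. We have $|h(x)-h(y)|\leq CT(x)$. Together with $T(x)\leq C\sqrt{u(x)}$, this gives $H(y)\leq C\rho(x)$. Together with \eqref{HT}, it gives $|h(x)|\leq CH(y)$. Also, \eqref{stop} and \eqref{HT} give $u(x)\leq CH(y)^2$. Thus
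\begin{equation}\label{rho}
c\rho(x)\leq H(y)\leq C\rho(x).
\end{equation}
If $T$ is differentiable at $x$, then \eqref{first} forces $\nabla T(x)=p/H(y)$. Since $p$ is close to $\nabla u(\bar x)\neq0$, \eqref{grad} follows.

The matrix $Dh\,\sigma=\tr S$ has rank $r$ at $\bar x$. After relabeling, its first $r$ rows are independent. Since $\tr\sigma\nabla u(\bar x)=0$ and $\nabla u(\bar x)\neq0$, the gradients of $u,h_1,\dots,h_r$ are independent at $\bar x$. These functions are therefore part of a $C^1$ system of coordinates. In these coordinates we see that
$$|\{x\in B\cap\Omega:\rho(x)<\varepsilon\}|\leq C\varepsilon^{r+2},$$
and the weak type estimate follows from \eqref{grad}. The Lipschitz functions $(T^2+\eta)^{1/2}$ converge uniformly to $T$ as $\eta\to0^+$. Their gradients are bounded almost everywhere by $|\nabla T|$ in $\Omega$ and vanish almost everywhere in $\Tg$. Hence $T\in W^{1,q}(B)$ for $q<r+2$.

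If $r=m$, then $u$ and all the components of $h$ are coordinates. The last claim follows from \eqref{grad}, because $\int(|h|+\sqrt u)^{-(m+2)}\,dh\,du$ diverges at the origin of $\R^m\times(0,\infty)$.

(iv) Let $P=\tr S(\bar x)$, let $W=(\ker P)^\perp$, and let $\pi$ be the orthogonal projection onto the range $V$ of $P$. Fix a small $\eta>0$. For small $\delta$ and for $\xi\in W$ with $|\xi|\leq\delta$, we have $u(\bar x+\sigma(\bar x)\xi)=O(\delta^2)$. By the implicit function theorem there is a continuous map
$$x(\xi)=\bar x+\sigma(\bar x)\xi+w(\xi)\nu,\qquad w(\xi)=O(\delta^2),\qquad u(x(\xi))=\eta^2\delta^2 .$$
Let $a$ be an optimal control for $x(\xi)$, with end point $y$. Since $T(x(\xi))\leq C\eta\delta$, Taylor's formula and \eqref{exph} give, uniformly in $\xi$,
$$h(y)=P\Big(\xi+\int a\Big)+o(\delta),\qquad\Big|\int a\Big|\leq C\eta\delta .$$
By \eqref{rho} we also have $|h(y)|\geq c\eta\delta$. Choosing first $\eta$ and then $\delta$ small, we conclude that
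$$\pi h(y)\neq0\ \text{ for }|\xi|\leq\delta,\qquad|\pi h(y)-P\xi|<|P\xi|\ \text{ for }|\xi|=\delta .$$
Suppose that the end point $y=y(\xi)$ is unique for each $\xi$. Then it is continuous in $\xi$, because $T$ is continuous and the family of trajectories is compact. Since $P:W\to V$ is an isomorphism, the second property shows that $\xi\mapsto\pi h(y(\xi))$ has nonzero Brouwer degree at $0$. This contradicts the first property.

Finally, let $A$ be the unit ball and $\sigma\in C^{1,1}_{loc}$, and let $\sigma_i$ be the columns of $\sigma$. Suppose that $T$ is differentiable at $x\in\Omega$. Given an optimal trajectory from $x$, let $p_s$ solve the adjoint equation with final value $\nabla u(y)$, so that $p_0=p$. By Pontryagin's maximum principle,
$$-\tr\sigma(x_s)p_s\cdot a_s=|\tr\sigma(x_s)p_s|=H(y)\quad\text{almost everywhere}.$$
Hence $q_s=p_s/H(y)$ satisfies
$$\dot x=-\sigma\,\tr\sigma\,q,\qquad\dot q=\sum_i(\sigma_i\cdot q)\,\tr(D\sigma_i)\,q,\qquad q_0=\nabla T(x).$$
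The right hand side is locally Lipschitz, so the optimal trajectory from $x$ is unique.
\end{proof}

\begin{rem}
Near the points of $M\setminus E$ the gradient $p/H(y)$ is bounded. So for smooth $A$, condition \eqref{C} always gives $T\in W^{1,q}_{loc}(\Rc)$ for $1\leq q<3$. This fails for $q=3$ whenever $m=1$ and $E\neq\emptyset$. For the behavior described in (iv) in the Heisenberg group, compare \cite{af,ri}.
\end{rem}

\section{Lower bounds away from the target}

We first show that the smoothness of $A$ in Theorem \ref{main} is necessary. The next result applies to every polytope in dimension $m\geq2$. This includes the cube, and the convexified control set of a system that uses one vector field at a time.

\begin{theorem}\label{corner}
Let $A\subset\R^m$ be a compact convex neighborhood of the origin that is not smooth. There are constant vector fields in $\R^{m+1}$, a quadratic polynomial $u$ satisfying \eqref{C}, a point $x\in\Omega$ and a unit vector $\nu$ such that
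$$T(x+\delta\nu)\geq T(x)+\tfrac12\sqrt\delta\qquad\text{for all }\delta>0 .$$
\end{theorem}

\begin{proof}
The gauge $N$ has two different subgradients $q+e$ and $q-e$ at some point $\bar a$ with $N(\bar a)=1$. By homogeneity $q\cdot\bar a=1$ and $e\cdot\bar a=0$. Thus $q$ and $e$ are linearly independent, and
$$N(\bar a+w)\geq1+q\cdot w+|e\cdot w|\qquad\text{for all }w\in\R^m .$$
In $\R^m\times\R$ consider
$$\dot w=a,\quad\dot z=0,\qquad u(w,z)=z+4(q\cdot w)^2-(e\cdot w)^2 .$$
The symmetric matrix $S=8q\otimes q-2e\otimes e$ has a negative eigenvalue. So does $K$, and \eqref{C} holds. We have
$$T(-\bar a,\delta)=\min\{N(\bar a+w):u(w,\delta)\leq0\}.$$
If $\delta\geq0$ and $u(w,\delta)\leq0$, then $|e\cdot w|\geq2|q\cdot w|$ and $|e\cdot w|\geq\sqrt\delta$. Hence $T(-\bar a,\delta)\geq1+\sqrt\delta/2$. Taking $w=0$ shows that $T(-\bar a,0)=1$.
\end{proof}

We turn to higher orders. If the fields are smooth and their brackets of length at most $k$ span $\R^n$ at every point, then $T$ is locally $1/k$-H\"older continuous \cite{nsw,bfs}. The proof of Proposition \ref{key} relies on the fact that $Q$ is even, so one might hope for a gain in $\Omega$ at least when $k$ is even. There is none.

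For odd $k$ we use the well known rigidity of fields of Martinet type, which also underlies Example 1 of \cite{acs}. For even $k$ we use a family of trajectories along which that rigidity has a small weight $\mu$, chosen to be of the same size as the delay we want to force.

\begin{theorem}\label{high}
For every $k\geq3$ there is a polynomial system \eqref{sys}, whose brackets of length at most $k$ span $\R^n$ everywhere, with the following property. If $A$ and $\Tg$ are the Euclidean unit balls, there are points $P_\eta\neq P'_\eta$, both converging as $\eta\to0^+$ to one point of $\Omega$, such that
$$T(P'_\eta)-T(P_\eta)\geq c\,|P'_\eta-P_\eta|^{1/k}.$$
One can take $(n,m)=(3,2)$ for odd $k$, and $(n,m)=(5,3)$ for even $k$.
\end{theorem}

\begin{proof}
1. Let $j\geq2$ be the largest even integer smaller than $k$. The systems are
\begin{align*}
&\dot x=a_1,\quad\dot y=a_2,\quad\dot z=y^ja_1&&(k=j+1),\\
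&\dot x=a_1,\quad\dot y=a_2,\quad\dot\zeta=a_3,\quad\dot w=y^ja_1,\quad\dot z=y^{j+1}a_3&&(k=j+2).
\end{align*}
They are triangular, so our boundedness assumption on trajectories holds. Repeated brackets with $\partial_y$ give all coordinate directions within length $k$.

Let $\eta>0$ be small and $\delta\geq0$. For odd $k$, let $P(\delta)=(-\frac1{10},0,1+\delta)$ and $\varphi=z$. For even $k$, let $\mu=8k\eta$ and
$$P(\delta)=\Big(-\frac1{10},\,0,\,0,\,\frac\mu{\sqrt{1+\mu^2}},\,\frac1{\sqrt{1+\mu^2}}+\delta\Big),\qquad\varphi=\mu w+z .$$
We assume $\eta\leq1/40$ and $\mu\leq1/2$. The control $a_1\equiv1$ shows that $T(P(0))\leq1/10$.

Suppose that a trajectory from $P(\delta)$ reaches the unit ball at a time $t\leq1/10+\eta\leq1/8$. We will prove that $\delta\leq C_k\eta^k$. Put
$$\Delta=\int_0^t(1-a_1),\qquad Y=\max_{[0,t]}|y|,\qquad I=\int_0^ty^j,\qquad\Gamma=\varphi_0-\varphi_t .$$
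Thus
$$\Gamma=-\int_0^ty^ja_1\quad(k\text{ odd}),\qquad
\Gamma=-\mu\int_0^ty^ja_1-\int_0^ty^{j+1}a_3\quad(k\text{ even}).$$
Since $1-a_1^2\leq2(1-a_1)$, we have $\int_0^ta_i^2\leq2\Delta$ for $i\geq2$. On the unit ball $\varphi\leq|\nabla\varphi|\sqrt{1-x^2}$, while $\varphi_0=|\nabla\varphi|+\delta$ and $|\nabla\varphi|\geq1$. Hence
\begin{equation}\label{end}
\Gamma\geq\delta+x_t^2/2,\qquad\Delta=t-\tfrac1{10}-x_t\leq\eta+|x_t| .
\end{equation}

2. We first show that $\Delta\leq4\eta$. For $i\geq2$ we have $\int_0^t|a_i|\leq\sqrt{2t\Delta}\leq\sqrt\Delta/2\leq1$. In particular $Y\leq\sqrt\Delta/2\leq1$. As $j$ is even,
$$-\int_0^ty^ja_1\leq Y^j\Delta\leq\Delta^2/4.$$
For even $k$ we also have $|\int_0^ty^{j+1}a_3|\leq\Delta^2/16$. In both cases $\Gamma\leq\Delta^2/4$. Now \eqref{end} gives $|x_t|\leq\Delta/\sqrt2$, and then $\Delta\leq4\eta$.

3. Since $y_0=0$, the Cauchy--Schwarz inequality gives
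\begin{equation}\label{GN}
Y^{j/2+1}\leq\frac{j+2}2\int_0^t|y|^{j/2}|a_2|\leq\frac{j+2}2\sqrt{2I\Delta}.
\end{equation}
If $Y>(j+2)\Delta$, then \eqref{GN} implies $Y^j\Delta\leq I/2$. Otherwise $Y^j\Delta\leq(j+2)^j\Delta^{j+1}$. In either case
\begin{equation}\label{rigid}
-\int_0^ty^ja_1\leq-I+Y^j\Delta\leq-\frac I2+(j+2)^j\Delta^{j+1}.
\end{equation}
For odd $k$ this already gives $\Gamma\leq C_k\eta^k$. For even $k$, \eqref{GN} also gives
$$\Big|\int_0^ty^{j+1}a_3\Big|\leq Y^{j/2+1}\sqrt{2I\Delta}\leq kI\Delta\leq\frac{\mu I}2 .$$
This term is absorbed by $\mu$ times \eqref{rigid}, and we obtain $\Gamma\leq\mu k^j\Delta^{k-1}\leq C_k\eta^k$.

By \eqref{end}, $\delta\leq C_k\eta^k$ in both cases. Consequently $T(P(2C_k\eta^k))\geq1/10+\eta$. The points $P_\eta=P(0)$ and $P'_\eta=P(2C_k\eta^k)$ have the required properties.
\end{proof}

\section{Examples}

In all the examples $A$ is the unit ball. The first three illustrate the theorems. In each of the last three, one hypothesis of Theorem \ref{main} is dropped. The local estimate $T\leq Cd^{1/2}$ survives, but the exponent $1/2$ becomes optimal in $\Omega$ as well.

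\begin{example}
In $\R^2$ let $\dot x=a$, $\dot z=0$ and $u=z-x^2$. Then $E=\{0\}$, $S=-2$, $\Lambda=1$, and $T=\sqrt z-|x|$ in $\Omega=\{z>x^2\}$. All of Theorem \ref{char} can be read from this formula. In particular $\nabla T\notin L^3$ near the origin, and $T$ is not differentiable on the positive $z$-axis.
\end{example}

\begin{example}[Heisenberg system]
As in \cite{so1}, let $\dot x=a_1$, $\dot y=a_2$, $\dot z=ya_1-xa_2$, with $u=(x^2+y^2+z^2-R^2)/2$ and $R>0$. The characteristic points are the two poles. At $(0,0,R)$ the matrix $S$ is multiplication by $1+iR$ in $\mathbb C=\R^2$. It is invertible, so near the pole $\nabla T$ is in weak $L^4$ and not in $L^4$.

The form $Q$ comes from a compact self-adjoint operator. An eigenfunction $b$ with eigenvalue $-\lambda<0$ solves
$$\int_0^1b+iR\Big(\int_s^1b-\int_0^sb\Big)=-2\lambda b_s .$$
Differentiating, we get $b_s=e^{i\theta s}b_0$ with $\theta=R/\lambda$. The equation then holds if and only if $e^{i\theta}=(1-iR)/(1+iR)$. The least positive solution is $\theta=2(\pi-\arctan R)$. Since $|\nabla u|=R$ at the pole, this number is the limiting Lipschitz constant of $T^2$ there.
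\end{example}

\begin{example}[Martinet system]
Let $\dot x=a_1$, $\dot y=a_2$, $\dot z=y^2a_1$ and $u=z+x^2+\gamma y^2$. The system has step three along the $x$-axis, which is a singular trajectory and touches the target at the origin. If $\gamma<0$, then $E=\{0\}$ and $S(0)=\operatorname{diag}(2,2\gamma)$. So \eqref{C} holds, and $T$ is locally semiconcave in $\Omega$.

If $\gamma\geq0$, trajectories from $(-\frac1{10},0,\delta)$ that reach the target by time $1/10+\eta$ satisfy \eqref{end}. The proof of Theorem \ref{high} then gives
$$T(-\tfrac1{10},0,\delta)\geq T(-\tfrac1{10},0,0)+c\,\delta^{1/3}$$
for small $\delta>0$. Thus the regularity in $\Omega$ drops from Lipschitz to $1/3$-H\"older exactly when $K(0)$ loses its negative eigenvalue.
\end{example}

\begin{example}[A target of class $C^{1,1}$]
In $\R^2$ let $\dot x=a$, $\dot z=0$ and $u=z-x|x|$. Then
$$T=\big(\operatorname{sgn}(z)\sqrt{|z|}-x\big)^+\leq\sqrt{2u^+},$$
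but $T(-1,\delta)=1+\sqrt\delta$ for $\delta\geq0$.
\end{example}

\begin{example}[A target of codimension two]
In $\mathbb C^2$ let $\dot w=a\in\mathbb C$, $\dot z=0$ and $\Tg=\{z=w^2\}$. Then
$$T(w,z)=\min_\pm|w\pm\sqrt z|\leq|z-w^2|^{1/2},$$
but $T(1,\delta)=1-\sqrt\delta$ for $0\leq\delta\leq1$.
\end{example}

\begin{example}[A system with drift]
Consider the double integrator $\dot x=y$, $\dot y=a$, with $u=x+y^2$. In time $t$ a constant control changes $u$ by $y(1+2a)t+(a/2+a^2)t^2$. Outside the target, take $a=-1$ if $y\geq\sqrt{2u}$ and $a=-1/4$ otherwise. This gives $T\leq16\sqrt u$.

The control $a=-1$ shows that $T(-\frac12,1)\leq1$. Along any trajectory from $(-\frac12+\delta,1)$ we have $y_t\geq1-t$, and therefore
$$\frac d{dt}\Big(x+\frac{y^2}2\Big)=y(1+a)\geq-2(t-1)^+.$$
Hence $u(x_t,y_t)\geq\delta-((t-1)^+)^2$, and $T(-\frac12+\delta,1)\geq1+\sqrt\delta$ for $\delta>0$.
\end{example}

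\section{Conclusions and future works}

For a driftless system with $C^1$ fields, a smooth control set and a target bounded by a $C^2$ hypersurface, the eigenvalue condition of \cite{so1} keeps optimal trajectories away from the characteristic points. As a result the square root singularity of $T$ stays at those points, and $T^2$ is locally Lipschitz. The gain can be lost if the control set has a corner, if the target is only $C^{1,1}$ or has codimension two, or if a drift is present. At orders $k\geq3$ the local H\"older exponent $1/k$ cannot in general be improved.

Two questions are left open. For even $k$, both points in Theorem \ref{high} move with $\eta$, so the theorem does not exclude a better H\"older exponent at each fixed point of $\Omega$. For systems with drift, it would be useful to find a pointwise second order condition that implies an analogue of \eqref{angle}.

\end{document}
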